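# Energy Minimization Under Count Constraints on Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Jung and Kohli studied energy minimization on an $N$-pixel grid when the number of pixels taking each of $k$ labels is prescribed. The running time of their algorithm contains the term $N^k$, and its multiplicative guarantee cannot hold for all potentials unless P = NP. We remove $k$ from the exponent for generalized Potts energies. The labels are divided into $t$ types, labels of one type are interchangeable, and the nonzero values of each edge potential lie within a constant factor of one another.

On every planar graph with arbitrary edge weights, we find a labeling whose energy is at most $1+\varepsilon$ times the optimum and whose counts are each within a factor $1\pm\varepsilon$ of their targets. The time is polynomial in both $N$ and $k$ when $t$ and $\varepsilon$ are fixed and the counts occupy a bounded number of dyadic scales. In particular, planar $k$-balanced partitioning has a bicriteria approximation scheme for unbounded $k$.

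On a square grid whose edge penalties all lie within a constant factor of one another, we meet every count exactly. For fixed $t$ and $\varepsilon$, this takes time $N^{O(\log\log N)}$ for every $k$ and every count vector, and polynomial time when the counts occupy $O(\log N/\log\log N)$ scales. Both algorithms are deterministic.

## 1 Introduction

A segmentation is often required to have regions of known sizes. Lim, Jung and Kohli [1] formulated this task as the minimization of a pairwise energy under label count constraints. The number of labels can be large. An image may contain thousands of objects of a few kinds, and a mesh may have to be divided among thousands of processors. This paper asks what can be guaranteed when the number of labels is part of the input.

**Related Work** Without unary terms, the Potts energy with equal counts is the $k$-balanced partitioning problem. Exact balance admits no finite approximation ratio on general graphs [2], and no ratio $N^c$ with $c<1/2$ on solid grid graphs [3], unless P = NP.

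If parts may be too large by a factor $1+\varepsilon$, Feldmann and Foschini [4] obtain ratio $O(\log N)$ in general and an approximation scheme on trees. On planar graphs, constant ratios are known when sizes may be exceeded by a constant factor, both for equal sizes (see [3]) and for unequal sizes [5]. Fox, Klein and Mozes [6] gave a planar approximation scheme for two parts, with no unary terms and an additive error $\varepsilon N$ in the sizes. Le [7] recently obtained planar approximation schemes for connectivity problems with a quota, such as $k$-MST.

**Constraints on Label Counts** Naor and Schwartz [8] allow unary terms and arbitrary graphs. They lose a factor $O(\log N)$ in the energy and a factor $O(\log k)$ in the counts.

**Counting Constraints in Computer Vision** Parametric maxflow [9] solves submodular two-label problems exactly, but only for some counts. The closest work to ours is Theorem 1 of [1]. It asserts multiplicative $\varepsilon$-approximations for all counts and all nonnegative potentials on a grid, in time $O(Nk^{1/\varepsilon}\varepsilon^{-2k-2}+N^k\varepsilon^{-2})$.

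That statement needs a correction. The first inequality in display (6) of [1] treats a minimizer of a truncated energy as an upper bound for it. Section 5 shows that the statement itself would imply P = NP, so some restriction on the potentials is unavoidable.

**Our Results** We work with the generalized Potts energies of Definition 2, which include the energy used in the experiments of [1].

- Theorem 1 covers planar graphs with arbitrary edge weights. It gives energy within $1+\varepsilon$ and every count within $1\pm\varepsilon$. The time is polynomial in $N$ and $k$ for a bounded number of label types and count scales. For constant $k$ it also gives exact counts.
- Theorem 2 covers square grids with edge penalties of bounded ratio. For a bounded number of types it gives exact counts for any $k$, in time at most $N^{O(\log\log N)}$.

Unlike the bound asserted in [1], our exponents of $N$ depend on $\varepsilon$.

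The main tool is a decomposition of weighted planar graphs whose cost is charged to the optimal boundary and which moves no pixel to a different label. The charging idea comes from Mitchell's guillotine subdivisions of the Euclidean plane [10]. Distance levels and fundamental cycles are standard planar tools [11, 12]. The rounding of piece sizes follows [13, 4], and geometric rounding in a dynamic program of logarithmic depth appears in [14].

### 1.1 Organization

Section 2 gives the definitions and prepares the graph. Section 3 presents the planar algorithm, and Section 4 obtains exact counts on grids. Section 5 gives hardness results, and Section 6 lists open questions. The two appendices analyze the decomposition and the dynamic program.

## 2 Preliminaries and Setup

**Energy Minimization** Let $G=(V,E)$ be a simple planar graph with $N\ge4$ vertices. For $\mathbf x\in[k]^V$, let
$$H(\mathbf x)=\sum_{v\in V}\phi_v(x_v)+\sum_{e=(u,v)\in E}\phi_e(x_u,x_v),$$
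where all values are nonnegative rationals. Running times count arithmetic operations, logarithms have base 2, and $0<\varepsilon\le1/2$.

**Definition 1 (label count).** A label count is a vector $C$ of $k$ nonnegative integers with sum $N$. We write $\mathrm{OPT}(C)$ for the least energy of a labeling that uses each label $j$ exactly $C_j$ times.

We discard labels with $C_j=0$, so $k\le N$.

**Definition 2 (generalized Potts energy).** Let $\tau:[k]\to[t]$ assign a *type* to each label, where $t\le k$. We call $H$ a generalized Potts energy with $t$ types and *spread* $\rho\ge1$ if the following hold.

1. The value $\phi_v(a)$ depends only on $v$ and $\tau(a)$.
2. We have $\phi_e(a,a)=0$, and $\phi_e(a,b)=\psi_e(\tau(a),\tau(b))$ for $a\ne b$.
3. Each edge has a weight $w_e\ge0$ such that all values of $\psi_e$ lie in $[w_e,\rho w_e]$.

The weights of different edges are unrelated. The weighted Potts model has $\rho=1$. Taking $t=k$ permits arbitrary unary terms.

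**Definition 3 (number of scales).** Let $g$ be the number of distinct pairs $(\tau(j),\lfloor\log C_j\rfloor)$. Thus $g\le\min\{k,\ t(1+\log N)\}$.

**Definition 4 (segmentation).** A segmentation is a partition of $V$ into *pieces*, each with a type. Its cost is the sum of the unary terms for these types, plus the value of $\psi_e$ on every edge between different pieces.

If every piece receives a label of its type, the resulting energy is at most the cost of the segmentation.

**Levels** We prepare the graph in three steps.

First, scale the potentials to integers, and make $G$ connected by adding edges of weight zero. Replace each vertex of degree above three by a path of copies that take its edges in cyclic order. One copy keeps the unary term and has size 1. The others have no unary term and size 0. The path edges get $\psi_e\equiv M$, where the integer $M$ exceeds twice the energy of every original labeling. A segmentation of cost below $M$ is then a segmentation of the original graph.

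Second, put $\eta=1/|E|$ and give the dual of $e$ the length $\ell_e=w_e+\eta/2$. Take a shortest-path tree of the dual from any root. View dual edges as intervals, and call the distance of a point from the root its *height*. Lengthen each non-tree dual edge by a positive amount of at most $\eta/2$. Each such edge now has a highest point in its interior, its *tip*. Choose the amounts so that the tips have distinct heights.

Third, let $0=d_0<d_1<\cdots$ be the heights of all dual vertices and tips. Subdivide the dual edges at every point having one of these heights. In $G$, this replaces each edge by parallel copies. A copy whose dual joins heights $d_{i-1}$ and $d_i$ has *level* $i$ and length $d_i-d_{i-1}$. Divide the potential of each edge among its copies in proportion to length. Energies do not change, and the potential of a copy is at most $\rho$ times its length.

Let every non-root dual vertex select one descending edge. The selected edges form a dual spanning tree. By planar duality, the remaining edges form a spanning tree $T$ of $G$.

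**Lemma 1.** *The prepared graph has the following properties.*

1. *$T$ has maximum degree at most three and at most one edge of each level. Each vertex meets at most six edges of $G$ of each level.*
2. *For $f\in T$, at most two edges of each level join the two sides of $T-f$, and none of them has a higher level than $f$.*
3. *The levels of the edges at a vertex form an interval.*
4. *Let $U$ be a component of the forest of tree edges of level at least $i$. The edges of $G$ of level $i$ inside $U$, if there are any, form a connected graph.*

*Proof.* Every vertex has at most three neighbors, and every edge has at most two copies of each level. Only tips have a second descending edge, and their heights are distinct. This proves (1).

The cut in (2) is dual to a fundamental cycle, which consists of two descending paths from a tip. This proves (2). Consecutive edges around a vertex share a face, so their levels differ by at most one. This proves (3).

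For (4), let $i\ge1$. By (2), $U$ spans a component $J$ of the subgraph formed by all edges of level at least $i$. The faces of height below $d_i$ are connected by dual edges of level below $i$, so they lie in one face $\Omega$ of $J$. Every level-$i$ edge of $J$ borders $\Omega$.

An edge of $J$ of higher level borders only faces of $G$ of height at least $d_i$. The boundary of such a face is connected and has levels at least $i$. It is therefore a face of $J$ other than $\Omega$. Hence the level-$i$ edges of $J$ are exactly the boundary edges of $\Omega$. This boundary is connected because $J$ is. ∎

**Rows and cells** A *row* is a pair $y=(i,T_y)$, where $i\ge0$ and $T_y$ is a component, with at least one edge, of the forest of tree edges of level at least $i$. Its *edges* are the level-$i$ edges of $G$ inside $T_y$. Every edge of $G$ belongs to exactly one row. The single row of level 0, called row 0, has no edges.

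The parent of a row is the row one level lower whose tree contains its tree. The rows form a tree $Y$, of maximum degree at most three by Lemma 1(1). The rows whose trees contain a given vertex or edge of $T$ form a path in $Y$.

A *cell* is a pair $(v,y)$ with $v\in T_y$. An edge $uv$ of row $y$ joins the cells $(u,y)$ and $(v,y)$. A *link* joins two cells $(v,y)$ and $(v,y')$ in adjacent rows.

## 3 Approximation Algorithm for Energy Minimization

**Theorem 1.** *Let $H$ be a generalized Potts energy of spread $\rho$ on a planar graph, and let $C$ be a label count with $g$ scales. Designate any $h\ge0$ of the types. A deterministic algorithm with running time*
$$N^{O(h+\rho/\varepsilon)}\left(\frac{k\log N}{\varepsilon}\right)^{O(g/\varepsilon^3)}$$
*finds a labeling $\hat{\mathbf x}$ such that:*

1. *$H(\hat{\mathbf x})\le(1+\varepsilon)\,\mathrm{OPT}(C)$;*
2. *every label $j$ is used between $(1-\varepsilon)C_j$ and $(1+\varepsilon)C_j$ times;*
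3. *the total count of each designated type is exactly that prescribed by $C$.*

We first show that the boundary of any labeling can be enlarged slightly so that the graph splits recursively into regions with short descriptions. A dynamic program searches over these regions and records the sizes of the pieces it creates, without recording their labels. Labels are assigned at the end by packing.

### Graph Decomposition

Fix an integer $r\ge1$ and an edge set $F$. In the application, $F$ is the boundary of an optimal labeling, so this construction is used only in the analysis.

A *region* is a set $R$ of cells outside row 0 such that each *section* $R_y=\{v:(v,y)\in R\}$ is empty or connected in $T$. A region within one row is a *strip*. A *wall* of a section is an edge of $T_y$ with exactly one end in that section.

The *load* of a set $L\subseteq R_y$ is
$$\#\{\text{ends in }L\text{ of edges of }F\text{ in row }y\}+r\cdot\#\{\text{walls of }R_y\text{ with an end in }L\}.$$
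A tree edge $f$ inside $R_y$ is *heavy* if both components of $R_y-f$ have load at least $2r$.

Suppose $f$ is heavy in $R_{y_0}$. The *cut along $f$* divides $R$ into two halves, one for each side of $T-f$. Let $P$ be the maximal path of rows through $y_0$ in whose sections $f$ is heavy. A cell $(v,y)$ with $y\in P$ goes to the half for the side containing $v$. All cells of $R$ in one component of $Y-P$ go to a single half. To choose it, let $y'$ be the row of that component adjacent to $P$.

- If $f$ is not inside $R_{y'}$, then $R_{y'}$ lies on one side of $f$. Use that side, or either side if $R_{y'}$ is empty.
- Otherwise $f$ is not heavy in $R_{y'}$. Choose a component of $R_{y'}-f$ of load below $2r$, call it a *light end*, and use the opposite side.

> **Decomposition step**
>
> Input: a region $R$ with nonnegative weights on its cells.
>
> 1. Choose a row $y_0$ such that each component of $Y-y_0$ carries at most half the weight.
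> 2. Orient every tree edge inside $R_{y_0}$. An edge that is not heavy points away from a side of load below $2r$. A heavy edge points away from a side whose half, in the cut along it, carries at most half the weight.
> 3. Let $z$ be a sink, and let $f_1,\dots,f_p$ be the heavy edges at $z$, so $p\le3$. Take the common refinement of their cuts, all computed in $R$. Let $R^0$ be the part containing $(z,y_0)$. If $R_{y_0}$ is empty, put $p=0$ and $R^0=R$.
> 4. Split $R^0$ into its cells in row $y_0$, which form a *leaf*, and its cells in each component of $Y-y_0$.
>
> Output: the nonempty parts, of which there are at most 11.

We start from all cells outside row 0 and repeat the step on every part that is not a leaf. Appendix I specifies the weights and proves the following.

**Lemma 2.** *The resulting hierarchy has depth $O(\log N)$ and the following properties. All implicit constants are absolute.*

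1. *Each leaf is a strip with at most 12 walls that meets at most $12r$ edges of $F$.*
2. *The set $Z$ of edges joining different leaves satisfies $\ell(Z)\le12\,\ell(F)/r$.*
3. *Every region belongs to a family $\mathcal R$ of $N^{O(1)}$ regions that can be listed in polynomial time without knowing $F$.*
4. *For every region $R$ of the hierarchy, there are $O(1)$ leaves such that each link leaving $R$, except links to row 0, has an end in one of them.*

### Merging

We allow each piece to carry one of $O(N)$ *tags*. Which tags are allowed may depend on its type and size. A *statistic* is a sum, over the pieces, of an integer between zero and the size of the piece. This integer is a given function of the piece's type, size and tag.

**Lemma 3.** *Suppose we are given some "exact" statistics with upper bounds $b_1,b_2,\dots$, another $s$ "approximate" statistics, and $0<\delta\le1/2$. In time*
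$$N^{O(\rho/\varepsilon)}\Big(\prod_i(b_i+1)\Big)^{O(1)}\left(\frac{\log N}{\delta}\right)^{O(s)}$$
*one can compute a list of tagged segmentations with the following property.*

*Every labeling $\mathbf x$ has a segmentation $\Pi^*$ that refines its label classes and keeps their types, such that for every tagging of $\Pi^*$ respecting the bounds, some member $\Pi$ of the list has*

1. *cost at most $(1+\varepsilon)H(\mathbf x)$;*
2. *the same exact statistics as $\Pi^*$;*
3. *each approximate statistic within a factor $1\pm\delta$ of its value on $\Pi^*$.*

The proof is in Appendix II.

### Packing

Let $1/\delta\ge4$ be an integer. Put two labels in the same *class* if they have the same type and their counts lie in the same interval $[c,(1+\delta)c)$, where $c$ is a power of $1+\delta$. We call $c$ the *base* of the class. There are $O(g/\delta)$ classes.

The tag of a piece is a class of its type, and the piece must have size below $(1+\delta)c$. The piece is *small* if its size is at most $\delta c$, and *large* otherwise. Round the size of a large piece down to a multiple of $\delta^2c$. There are $O(\delta^{-2})$ rounded sizes per class. Each is at least $\delta c$, so the true size is at most $1+\delta$ times the rounded size.

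The statistics of a class are the total size of its small pieces and the number of its large pieces of each rounded size.

*Proof of Theorem 1.* Put $\delta=1/\lceil4/\varepsilon\rceil$ and apply Lemma 3 with these statistics:

- the totals of the designated types are exact, with bound $N$;
- the numbers of large pieces are exact, with bound $2k/\delta$;
- the total sizes of small pieces are approximate.

For every member of the list, run the following procedure on each class.

> **Packing**
>
> 1. Distribute the large pieces among the labels of the class so that the total rounded size $a_j$ of each label is at most $(1+\delta)c$. Among such distributions, minimize $\sum_jD_j$, where $D_j=\max\{0,\ c-(1+\delta)a_j\}$. If there is none, discard this member.
> 2. For each label $j$ in turn, add small pieces as long as their total size stays at most $(1-\delta)D_j$.
> 3. Give each remaining small piece to a label with the fewest pixels.

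Return a labeling of least energy among those satisfying conclusions (2) and (3). Step 1 is a dynamic program over the labels and the vector of unused large pieces, and takes time $(k/\delta)^{O(\delta^{-2})}$. The stated running time follows.

Now let $\mathbf x$ be optimal for $C$, and tag each piece of $\Pi^*$ with the class of its label. Each label has at most $2/\delta$ large pieces, so the bounds are respected. Let $\Pi$ be the member given by Lemma 3. Any packing of $\Pi$ satisfies (1) and (3). We verify (2) in one class.

The large pieces of $\Pi$ have the same rounded sizes as those of $\Pi^*$. Hence the distribution used by $\mathbf x$ is available in step 1. For that distribution, the small pieces of label $j$ in $\Pi^*$ have total size at least $D_j$. Therefore, for the minimizing distribution, the small pieces of $\Pi$ have total size at least $(1-\delta)\sum_jD_j$.

It follows that step 2 brings each label to within $\delta c$ of its quota. Label $j$ then has at least
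$$a_j+(1-\delta)\big(c-(1+\delta)a_j\big)-\delta c\ \ge\ (1-2\delta)c$$
pixels, and at most $(1+\delta)a_j+D_j\le(1+\delta)^2c$ pixels.

The total size of the class in $\Pi$ is at most $(1+\delta)\sum_jC_j$. Its average per label is thus at most $(1+\delta)^2c$, and step 3 leaves every label with at most $(1+\delta)^2c+\delta c\le(1+4\delta)c$ pixels. Every count therefore lies in $[(1-3\delta)C_j,\ (1+4\delta)C_j]$. ∎

**Corollary 1.** *The following hold on planar graphs with arbitrary nonnegative edge weights, for some function $f$.*

1. *For fixed $\varepsilon$ and unbounded $k$, one can find in polynomial time $k$ parts of size at most $(1+\varepsilon)\lceil N/k\rceil$. Their cut weight is at most $1+\varepsilon$ times the optimum for parts of size at most $\lceil N/k\rceil$.*
2. *For generalized Potts energies with arbitrary unary terms, conclusions (1) and (2) of Theorem 1 can be reached in time $f(k,\varepsilon)N^{O(\rho/\varepsilon)}$.*
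3. *For the same energies, $(1+\varepsilon)$-approximations with exact counts, for all $C$, can be found in time $f(k,\varepsilon)N^{O(k+\rho/\varepsilon)}$.*

*Proof.* For (1), add isolated vertices until there are $k\lceil N/k\rceil$, and take $t=g=1$. For (2), take $t=k$ and $h=0$, and use $g\le k$ and $(\log N)^a=O_a(N)$. For (3), take $t=h=k$ and run through all $C$. ∎

## 4 Exact Counts on the Pixel Grid

On a grid with comparable edge penalties, a label with $m$ pixels has a boundary of order at least $\sqrt m$, unless it fills most of the image. An error of $\delta m$ pixels can be corrected at a cost of order $\sqrt{\delta m}$. We use this gap to remove the error in the counts.

**Theorem 2.** *Let $G$ be the $n\times n$ grid, with $N=n^2$. Let $H$ be a generalized Potts energy with $t$ types in which every $\psi_e$ takes values in $[1,\mu]$. For every $k$ and every label count $C$ with $g$ scales, a deterministic algorithm finds a labeling with counts exactly $C$ and energy at most $(1+\varepsilon)\,\mathrm{OPT}(C)$, in time*
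$$N^{O(t)+\operatorname{poly}(\mu/\varepsilon)}\,(\log N)^{g\cdot\operatorname{poly}(\mu/\varepsilon)}.$$
*For fixed $t,\mu,\varepsilon$, this is always $N^{O(\log\log N)}$, and it is polynomial when $g=O(\log N/\log\log N)$.*

**Lemma 4.** *Let $X$ be a set of pixels.*

1. *At least $\sqrt{\min\{|X|,N-|X|\}}$ edges leave $X$.*
2. *For $1\le m\le|X|$, one can find in polynomial time a set $X'\subseteq X$ of size $m$ with at most $12\sqrt m$ edges to $X\setminus X'$.*

*Proof.* (1) Suppose that $a$ grid rows and $b$ grid columns meet both $X$ and its complement. Then at least $a+b$ edges leave $X$, which suffices if $a=n$ or $b=n$. Otherwise all the remaining rows and columns lie on the same side, so $X$ or its complement has at most $ab$ pixels.

(2) Put $s=\lceil\sqrt m\rceil$ and tile the plane by $s\times s$ squares. For a square $Q$, let $b(Q)$ count the edges inside $X$ that leave $Q$. There are at most $2|X|$ edges inside $X$, and each is cut by a fraction $1/s$ of the shifts of the tiling. So some shift has $\sum_Qb(Q)\le4|X|/s$.

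Order the squares meeting $X$ by increasing $b(Q)/|Q\cap X|$. Take the pixels of $X$ in the longest prefix that contains at most $m$ of them. At most $4m/s$ edges inside $X$ leave this prefix. Complete $X'$ using an initial segment of the next square in row-major order. At most $4s$ edges leave such a segment. Finally, $4m/s+4s\le12\sqrt m$. ∎

*Proof of Theorem 2.* Put $1/\delta=\lceil480\mu/\varepsilon\rceil^2$. Use the classes of Section 3, except that one label $j_0$ of largest count forms a class of its own. All other counts are at most $N/2$. Applying Lemma 4(1) to the labels of an optimal labeling gives
$$\sum_{j\ne j_0}\sqrt{C_j}\le2\,\mathrm{OPT}(C).\tag{1}$$

Apply Lemma 3 with accuracy $\varepsilon/2$. This time all $t$ type totals are exact and all $O(g/\delta^3)$ class statistics are approximate. We process every member of the list that has the correct type totals, and return the best result. It suffices to analyze the member $\Pi$ corresponding to an optimal labeling, tagged as before.

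*Packing.* Consider a class with base $c$, with $k'$ labels, and with total target $W$. Among its large pieces, choose a subcollection of maximum rounded size that can be distributed with rounded size at most $(1+\delta)c$ per label. Dynamic programming finds it in time $N^{O(\delta^{-2})}$. Next, give each small piece to a label with the fewest pixels. Last, give the unused large pieces to arbitrary labels of the class.

For each rounded size, keep the smaller of the numbers of pieces in $\Pi$ and in $\Pi^*$. This is a feasible subcollection, so the unused large pieces have rounded size at most $\delta W$ and true size at most $2\delta W$.

The total size $W'$ of the class in $\Pi$ lies between $\frac{1-\delta}{1+\delta}W$ and $(1+\delta)^2W$. Hence $|W'-W|\le3\delta W$. Before the last step, each label has at most $(1+\delta)^3c+\delta c\le(1+5\delta)C_j$ pixels. The final counts $n_j$ therefore have total excess at most $7\delta W$, and
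$$\sum_j|n_j-C_j|\le2\cdot7\delta W+3\delta W=17\delta W.$$
By Cauchy–Schwarz, within the class,
$$\sum_j\sqrt{|n_j-C_j|}\le\sqrt{17\delta k'W}\le5\sqrt\delta\sum_j\sqrt{C_j}.$$
The deviations of all labels sum to zero, so the term for $j_0$ is at most the sum of all other terms. Together with (1), this gives
$$\sum_{j\in[k]}\sqrt{|n_j-C_j|}\le20\sqrt\delta\,\mathrm{OPT}(C).\tag{2}$$

*Repair.* The type totals are exact. While some count is wrong, there is therefore a label with an excess and a label of the same type with a deficit. Let $m$ be the smaller of these two amounts. Move $m$ pixels from the first label to the second, choosing them by Lemma 4(2).

No unary term changes, and no edge that was already cut becomes more expensive. So the energy rises by at most $12\mu\sqrt m$. Each move corrects one label permanently, and $m$ is at most the original deviation of that label. By (2), the total rise is at most
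$$240\mu\sqrt\delta\,\mathrm{OPT}(C)\le(\varepsilon/2)\,\mathrm{OPT}(C).$$

The running time follows from Lemma 3, and the last sentence of the theorem from $g\le t(1+\log N)$. ∎

## 5 Hardness Results

The error in the counts in Theorem 1 cannot be removed, even for $t=g=1$, unless P = NP [3, Theorem 6]. The next proposition addresses two other restrictions. Its first part adapts known planar hardness results [15, 16]. Its second part adapts a scheduling reduction of [17].

**Proposition 1.** *Unless P = NP, the following hold on square grids.*

1. *For $k=3$ and arbitrary nonnegative potentials, no polynomial-time algorithm achieves a finite ratio for all counts.*
2. *For some $\varepsilon>0$, no algorithm polynomial in $N$ and $k$ achieves conclusions (1) and (2) of Theorem 1 for unit Potts weights and arbitrary unary terms.*

*Proof.* (1) Three-colorability is NP-complete for planar graphs of maximum degree four [18]. Such a graph can be drawn in a grid of polynomial size with internally disjoint paths as edges [19]. On one edge of each path, charge 1 for equal labels. On its other edges, charge 1 for different labels. Set all remaining potentials to zero. Some count has optimum zero exactly when the graph is three-colorable.

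(2) Consider three-dimensional matching with three ground sets of size $q$, where each element lies in at least one and at most $B$ triples. For some constants $B$ and $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those with no matching of size $(1-\gamma)q$ [20].

Give each triple a label with count 2. Create one pixel for each element of the first two sets. For an element of the third set lying in $d$ triples, create $d-1$ dominoes. These pixels may take only labels of triples containing their element. Place the objects, pairwise nonadjacent, in a grid with $N=O(q)$. All other pixels must take a background label, whose count is their number. Forbidden labels cost $10N$.

A labeling without forbidden labels has energy $\beta+s$. Here $\beta\le2N$ counts the edges between objects and background, and $s$ counts the dominoes with two different labels. A perfect matching gives a labeling with the prescribed counts and $s=0$. In that case the algorithm returns a labeling with $s\le\varepsilon\beta$, and for $\varepsilon<1/2$ every triple label has count exactly 2.

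At most $2s$ single pixels share a label with half a domino. So at least $q-s$ labels hold two single pixels, and their triples are disjoint in the first two coordinates. An element of the third set with $s'$ split dominoes lies in at most $1+s'$ of these triples. Deleting at most $s$ of them leaves a matching of size at least $q-2s$. For small $\varepsilon$, this distinguishes the two cases. ∎

## 6 Discussion and Future Work

For generalized Potts energies on planar graphs, the number of labels need not appear in the exponent. Our exponents depend instead on the numbers of types and count scales. Counts are met approximately under arbitrary edge weights, and exactly on square grids with comparable penalties. The exponents are large, and we report no experiments.

We do not know whether Theorem 2 can be made polynomial for every count vector, or whether the exponent of $N$ in Theorem 1 can be made independent of $\varepsilon$ when $k$ is unbounded.

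## Appendix I: Proof of Lemma 2

**Balance and leaves.** Consider one decomposition step. A part other than the leaf lies either in a half from which some $f_j$ points away, or in one component of $Y-y_0$. It therefore carries at most half the weight.

In the leaf, at most six edges of $F$ end at $z$. Each of the at most three edges of $T_{y_0}$ at $z$ either is a wall of the leaf or leads to a branch of load below $2r$. The leaf thus has load at most $6+6r\le12r$. This proves (1).

**Length of $Z$.** Fix a row $y$, and let $F_y$ be the set of edges of $F$ in it. For a section $S$ of this row, put
$$\Phi(S)=\operatorname{load}(S)-2r.$$
Initially there is one section, with $\Phi\le2|F_y|$.

Whenever a step splits a section, it cuts $q\in\{1,2,3\}$ heavy edges with a common end $z$. This adds $q$ sections and $2qr$ units of load, so the sum of $\Phi$ does not change.

Each new section not containing $z$ has load at least $3r$. The section containing $z$ has load at least $3r$ if $q=1$, and at least $2r$ otherwise. So all new sections have $\Phi\ge0$, and at least two have $\Phi\ge r$. The number of sections with $\Phi\ge r$ therefore increases at every split. Hence the row is split at most $2|F_y|/r$ times, and at most $6|F_y|/r$ of its tree edges are cut.

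An edge of $Z$ in this row joins the two sides of one of the cut tree edges. By Lemma 1(2), there are at most $12|F_y|/r$ such edges. All edges of a row have the same length, so summing over the rows proves (2).

**Severed links.** A step *severs* a link if its ends lie in $R$ but in different parts. Let $P_j$ be the path of rows used in the cut along $f_j$. Call a pair of adjacent rows *special* if it contains $y_0$, or if it joins some $P_j$ to a row outside $P_j$ whose tree contains $f_j$. There are at most nine special pairs.

By its definition, the cut along $f_j$ separates only links that have an end in one of its at most two light ends. Step 4 separates only links that have an end in the new leaf. In both cases the link lies on a special pair.

A light end $L$ of the cut along $f$ is never split, in this step or later. Indeed, let $f'$ be a tree edge inside $L$. The side of $f'$ away from $f$ is contained in $L$, so it has load below $2r$. As long as $L$ is intact, this side keeps the same vertices and walls. Thus $f'$ never becomes heavy. Consequently every light end lies in one leaf of the final hierarchy.

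**Corners and shelves.** We measure the complexity of a region by two kinds of *tokens*.

A *corner* of $R$ is a tuple $(y,y',u,v)$ such that:

- $y$ and $y'$ are adjacent, and $uv$ is an edge of $T_y\cap T_{y'}$;
- $u\in R_y$ and $v\notin R_y$;
- it is not the case that both $u\in R_{y'}$ and $v\notin R_{y'}$.

Its *home* is the cell $(u,y)$.

For each ordered pair of adjacent rows $(y,y')$, we also maintain a partition of $(R_y\cap T_{y'})\setminus R_{y'}$ into connected sets, called *shelves*. The home of a shelf is any one of its cells in row $y$. The shelves account for all links leaving $R$.

The initial region has no corner and one shelf, which faces row 0. After a step, the shelves of a part $R'$ on $(y,y')$ are the nonempty sets of two kinds: the intersections of old shelves with $R'_y$, and the sets $R'_y\cap R''_{y'}$ for the other parts $R''$. These sets are intersections of subtrees, so they are connected.

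*Claim.* For an absolute constant $c_0\ge1$, the number of tokens of $R'$ is at most $c_0$ plus the number of tokens of $R$ whose homes lie in $R'$.

An old shelf on $(y,y')$ is split only if it contains some $f_j$ with $y\in P_j$. Then $f_j$ lies in $T_{y'}$ but not in $R_{y'}$, so the pair is special. The shelves on one pair are disjoint, so only $O(1)$ shelves are split. Shelves of the second kind consist of severed links, so there are $O(1)$ of them.

Now let $(y,y',u,v)$ be a corner of $R'$ that is not a corner of $R$. There are two cases.

- Suppose $v\in R_y$. Then $uv=f_j$ and $y\in P_j$ for some $j$. If $y'\notin P_j$, the pair is special. If $y'\in P_j$, the cells $(u,y')$ and $(v,y')$ lie in different parts. The corner condition then forces $(u,y')\notin R'$, so the link at $u$ is severed and the pair is again special. This case gives $O(1)$ corners.
- Suppose $v\notin R_y$. As the tuple is not a corner of $R$, we have $u\in R_{y'}$ and $v\notin R_{y'}$. As it is a corner of $R'$, the link at $u$ is severed. Thus, in one of the two rows, $uv$ is a wall with an end in a light end or in the new leaf. There are at most seven such sets, each of load at most $12r$. This case also gives $O(1)$ corners.

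The claim follows.

**Choice of weights.** At even depths, the weight of a cell is the number of tokens with that home. At odd depths, every cell has weight 1.

Among regions that are not leaves, the number of cells at least halves every two steps. So the depth is $O(\log N)$. If a region at even depth has at most $4c_0$ tokens, its non-leaf children have at most $3c_0$, and theirs have at most $4c_0$. Every non-leaf region therefore has $O(1)$ tokens.

**Short descriptions.** We reconstruct a non-leaf region row by row, starting from its empty section in row 0. Let $y'$ be a child of $y$. If the pair carries no shelf, then $R_{y'}=R_y\cap T_{y'}$.

Otherwise, $R_y$ and the corners on the pair determine the walls of $R_{y'}$ and their inner ends. These determine $R_{y'}$, except that one bit is needed to distinguish $\emptyset$ from $T_{y'}$. The region is thus specified by $O(1)$ corners, pairs of rows and bits. A leaf is specified by its row and its at most 12 walls with their inner ends. Enumerating these descriptions proves (3).

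Finally, consider a shelf $R'_y\cap R''_{y'}$ when it is created. Its links are all separated by the same cut, or all by step 4. So they all have an end in one light end or in the new leaf, and hence in one leaf of the final hierarchy. Later steps only pass to subsets of this shelf. This proves (4) for non-leaf regions. A leaf satisfies (4) using itself. ∎

## Appendix II: Proof of Lemma 3

Put $r=\lceil24\rho/\varepsilon\rceil$. A cell is *live* if an edge of its row ends there. A link between live cells is a *tie*. By Lemma 1(3), the live cells of each vertex are connected by ties. Place the size and the unary term of the vertex at its lowest live cell. A partition of the live cells that separates no tie is then a partition of the vertices.

**States.** A *marked strip* is a strip with at most 12 walls, together with at most $12r$ marked edges inside it. Its *bars* are the components formed by its live cells and unmarked edges. By Lemma 1(2), at most 24 edges of the row leave the strip. By Lemma 1(4), it therefore has at most $12r+25$ bars.

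A *state* consists of a region $R\in\mathcal R$, a partition of the ties leaving $R$ into *blocks*, and a type and a size in $\{0,\dots,N\}$ for each block. We allow only the partitions obtained as follows.

1. Choose $O(1)$ marked strips, with the constant of Lemma 2(4), that together contain an end of each tie leaving $R$.
2. Order their bars and give them names, with repetitions allowed.
3. Give each tie the name of the first bar containing one of its ends. Ties with the same name form a block.

There are $N^{O(r)}$ states, each with $O(r)$ blocks.

**Rules.** We derive states by two rules, each of which has a price.

> **Strip rule.** Choose a marked strip and partition its bars into groups, each with a type. The price is the sum of the unary terms in the strip and the values $\psi_e$ on its marked edges.
>
> **Merge rule.** Choose at most 11 derived states whose regions partition a region $R\in\mathcal R$. Partition their blocks into groups, each of a single type, so that blocks sharing a tie are in the same group. The price is $\rho$ times the total length of the edges joining different parts of $R$.
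>
> In both rules, the size of a group is the sum of the sizes of its members. A group with a tie leaving the region becomes a block. Every other group becomes a finished piece and receives an allowed tag. The result must be an allowed state.

There are $N^{O(r)}$ rule applications. The price of a derivation is the sum of the prices of its rules. A derivation for the whole region gives a tagged segmentation. Each edge between different pieces is either marked or paid for in a merge, so the cost of the segmentation is at most the price.

**A cheap derivation.** Given $\mathbf x$, let $F$ be the set of edges whose ends have different labels. Since $\ell_e\le w_e+\eta$ before subdivision, we have $\ell(F)\le H(\mathbf x)+1$. Take the hierarchy and the set $Z$ of Lemma 2.

Let the pieces of $\Pi^*$ be the components formed by the live cells, the ties, and the edges outside $F\cup Z$. The labeling $\mathbf x$ is constant on each piece, which determines its type. Mark the edges of $F$ inside each leaf. Every bar of a leaf then lies in one piece.

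For a region $R$ of the hierarchy, group the ties leaving $R$ by the piece containing them. Give each block the type of that piece and the size of its intersection with $R$. Row 0 has no live cells, so this is an allowed state by Lemma 2(4).

All edges leaving $R$ are in $Z$. Hence a piece that meets $R$ without being contained in it has a tie leaving $R$. It follows that these states, with any tagging of $\Pi^*$, form a derivation of depth at most $D=O(\log N)$. Its price is at most
$$H(\mathbf x)+\rho\,\ell(Z)\le H(\mathbf x)+\frac\varepsilon2\big(H(\mathbf x)+1\big).$$
Energies and segmentation costs are integers. So any segmentation whose cost obeys this bound has cost at most $(1+\varepsilon)H(\mathbf x)$, including when $H(\mathbf x)=0$. In particular, its cost is below $M$.

**Pruning.** The statistics of a partial derivation are those of its finished pieces. Put $\delta'=\delta/(2D+2)$. Divide the values of each approximate statistic into buckets by powers of $1+\delta'$, with zero in its own bucket. There are $O(\log^2N/\delta)$ buckets.

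Run rounds $0,1,\dots,D$. Round 0 applies the strip rule. Each later round applies the merge rule to derivations stored in earlier rounds. Discard derivations that exceed a bound $b_i$. In each round, store one cheapest derivation for every combination of a state, values of the exact statistics, and buckets. This takes the stated time.

Consider a node of height $d$ in the derivation of $\Pi^*$. We claim that round $d$ stores a derivation with the same state, no greater price, the same exact statistics, and approximate statistics within a factor $(1+\delta')^{d+1}$.

To see this, apply the node's rule to the substitutes stored for its children. Addition of nonnegative numbers preserves their relative error bound. Passing to the stored representative of the bucket loses at most one more factor $1+\delta'$. This proves the claim by induction.

At the root, the factor is at most $(1+\delta')^{D+1}\le e^{\delta/2}\le1+\delta$. The stored derivations for the whole region whose segmentations cost less than $M$ form the required list. ∎
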